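# Optimality of finite-state controllers for a partially observed Markov replacement model

Claude

*Autonomous unpublished manuscript*

We study when a finite-state controller, possibly randomized, is average cost optimal for the two-state replacement model with known parameters and noisy binary observations. Apart from a trivial range of parameters, there is an explicit critical control limit. Below it such a controller exists for almost every replacement cost, and above it for at most countably many. For sufficiently large control limits, one exists exactly when two constants of the model are powers of the same Pisot number and the normalized limit lies in the field of that number. For rational failure and observation probabilities whose denominators share a prime factor, the memory needed for $\varepsilon$-optimality is $O(\log(1/\varepsilon))$ below the critical limit, and a power of $1/\varepsilon$ for almost every replacement cost above it.

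## 1. Introduction

In this work we ask how much memory is needed for optimal control of the machine studied by Sernik and Marcus [13], a model that goes back to [12] and [17]. Their analysis of adaptive control rests on an observation from [7]: the conditional probability of failure moves in a countable "genealogical tree". Does the optimal policy, even with known parameters, need this whole tree, or can the tree be folded into a finite graph?

Let $\theta$ be the failure probability, $q$ the probability of a correct observation, $C$ the cost of a bad item and $R<C/\theta$ the cost of replacement. Put
$$L=\frac{q}{1-q},\qquad a=\frac1{L(1-\theta)},\qquad b=\frac L{1-\theta}.\tag{1}$$
It is optimal to replace when the odds of failure exceed a control limit $r^*$, which increases with $R$. If $a\ge1$, finite memory always suffices. For $a<1$ we prove the following.

* The answer changes at $r^*=\theta L^3/(L(1-\theta)-1)$. Below this value some finite-state controller is optimal for an open set of costs $R$ of full measure. Above it, this holds for at most countably many $R$ (Theorem 4.2).
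* For $r^*$ beyond a further bound, some finite-state controller is optimal if and only if $1/a$ and $b$ are positive integer powers of one Pisot number $\beta$ and the normalized control limit belongs to $\mathbb Q(\beta)$ (Theorem 5.3). Consequently, for fixed $q$ and all small $\theta$, there is no $R\in[C,C/\theta)$ for which a finite-state controller is optimal (Corollary 5.4).
* If $\theta$ and $q$ are rational and their denominators share a prime factor, the same critical value separates at most logarithmic memory from polynomial memory in $1/\varepsilon$, for almost every $R$ (Theorem 6.2).

Sondik [16] showed that finitely transient policies have piecewise linear costs. For discounted replacement, piecewise linearity was proved in [14] for two special cases of observation quality. Solutions by finite graphs are given in [19] for a model with observable failures and perfect inspections. Near optimality of finite-state controllers is studied in [18], and general lower bounds on their loss appear in [10]. We know of no earlier description of the parameters for which finite memory is exactly optimal in the model with noisy observations.

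Our method treats observation histories as expansions of the control limit in the two bases $a$ and $b$. Digit expansions were already used by Rabin [11] to obtain nonregular cut-point languages. For a single base, the link between finite automata and Pisot numbers is established in [3], [1] and [8], and periodic sequences of bases are treated in [4]. Here the bases are unrelated and the digits decide their order, so we must also prove that finite memory forces them to be multiplicatively dependent. For this we use a theorem of Amoroso and David [2].

Section 2 describes the model. Section 3 reduces the question to the finiteness of a set of ancestors. Sections 4, 5 and 6 contain the three main results, and Section 7 gives some conclusions.

## 2. The Replacement Model and Its Control Limit

A machine is good or bad. In each period one either produces ($u=0$) or replaces ($u=1$). Production costs $C>0$ if the machine is bad, and nothing otherwise. It yields an observation $y\in\{0,1\}$, with $1$ meaning bad, which is correct with probability $q\in(1/2,1)$. A good machine then turns bad with probability $\theta\in(0,1)$, and a bad one stays bad.

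Replacement costs $R$. It leaves a new machine that is bad with probability $\theta$, independently of the past and of any observation in that period. This is the model of equations (1)–(5) in [13]. We start with a new machine and assume $0<R<C/\theta$; for larger $R$ it is optimal never to replace.

A *controller with $m$ states* consists of a set of $m$ memory states, an action for each of them, and an initial state. The next memory state is drawn from a distribution that depends only on the present one and on the observation. The memory need not be reset at a replacement. Let $J$ denote the expected long-run average cost of a policy and $V$ its minimum. Let $m(\varepsilon)$ be the least number of states of a controller with $J\le V+\varepsilon$.

Let $\rho$ be the conditional probability that the machine is bad, and $r=\rho/(1-\rho)$. A new machine has odds $r_0=\theta/(1-\theta)$. By Bayes' rule, production with observation $y$ changes $r$ to $F_y(r)$, where
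$$F_0(r)=ar+r_0,\qquad F_1(r)=br+r_0 .$$
Note that $ab=(1-\theta)^{-2}>1$. Put $\pi_0=(1-\theta)q$ and $\pi_1=(1-\theta)(1-q)$, so that
$$\pi_0+\pi_1=1-\theta,\qquad \pi_0a=1-q,\qquad \pi_1b=q .$$
For a word $d=d_1\dots d_n$, which lists observations starting with the most recent, let $F_d=F_{d_1}\circ\dots\circ F_{d_n}$ and $\pi_d=\prod\pi_{d_j}$. Let $A_d$ be the slope of $F_d$. The letters $K<\infty$ and $\lambda\in(0,1)$ denote constants that may change from line to line.

The optimality of a control limit is known [7]. We derive it again because we need its dependence on $R$.

**Lemma 2.1.** *We have $0<V<C$, and there is a bounded, concave, nondecreasing function $w$ on $[0,\infty)$ such that*
$$w=\min\{0,Q\},\qquad Q(r)=(C-V)r-V+\sum_y\pi_yw(F_y(r)),\qquad R-V+(1-\theta)w(r_0)=0.\tag{2}$$
*The function $Q$ is Lipschitz, has slopes at least $C-V$, and has a unique zero $r^*$. It is optimal to produce if and only if $r\le r^*$. The map $R\mapsto r^*$ is an increasing homeomorphism of $(0,C/\theta)$ onto $(0,\infty)$ with a locally Lipschitz inverse.*

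PROOF. Replace $V$ by a parameter $v\in(0,C)$ in the first two equations. They define a contraction of modulus $1-\theta$ on bounded functions. Iterating from $0$ shows that its fixed point $w_v$ satisfies $-v/\theta\le w_v\le0$, is concave and nondecreasing in $r$, and is concave and nonincreasing in $v$.

By concavity, the slopes of $w_v$ on $[r_0,\infty)$ are at most $C/(\theta r_0)$. So the slopes of $Q_v$ lie between $C-v$ and a constant $K$ independent of $v$. Its zero $r^*(v)$ is continuous in $v$, and
$$\frac v{C-v}\le r^*(v)\le\frac v{\theta(C-v)}.\tag{3}$$
For $v<v'$ we have $Q_v\ge Q_{v'}+v'-v$. Hence $v'-v\le Q_v(r^*(v'))\le K(r^*(v')-r^*(v))$.

The function $R(v)=v-(1-\theta)w_v(r_0)$ is convex, strictly increasing, and lies in $[v,v/\theta]$. Since $w_v(r_0)\le\sum_{|d|<n}\pi_d[(C-v)F_d(r_0)-v]$ for every $n$, it tends to $C/\theta$ as $v\to C$. Thus $R(v)=R$ has a unique solution $v$.

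For this $v$, put $h(\rho)=(1-\rho)w_v(r)$ and $h(1)=0$. Direct substitution shows that $(v,h)$ is a bounded solution of the average cost optimality equation. Hence $v=V$, and all the assertions follow. ∎

We call $h$ the relative cost function. The discrepancies of the two actions in the optimality equation are
$$\Phi(r,0)=\frac{\max\{Q(r),0\}}{1+r},\qquad\Phi(r,1)=\frac{\max\{-Q(r),0\}}{1+r}.$$
Let $r_{(t)}$ be the odds at time $t$. Telescoping, as in equation (23) of [13], gives for every policy
$$J-V=\limsup_{n\to\infty}\frac1n\sum_{t<n}E\,\Phi(r_{(t)},u_t).\tag{4}$$

**Lemma 2.2.** *If $R\ge C$, then $\chi=r^*/r_0$ exceeds $1$ and*
$$(\chi-1)\log(b\chi)\ge\frac{R}{C\theta}\,(2q-1)\log L .$$

PROOF. By (2), $w(r_0)<0$, so $\chi>1$. Let $\mathcal T$ be the set of words throughout which, and after which, the optimal policy started at $r_0$ produces. Iterating (2) gives
$$w(r)\le\sum_{d\in\mathcal T}\pi_d[(C-V)F_d(r)-V],$$
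with equality at $r_0$.

Now $\pi_dA_d$ is the probability of $d$ for a bad machine. Therefore $\sum_{\mathcal T}\pi_dA_d=E\tau$, where $\tau$ is the number of production periods when the new machine is bad. In that case $\log A_d$ performs a random walk with drift at least $(2q-1)\log L$. Also $A_d\le\chi$ on $\mathcal T$. Wald's identity gives $E\tau\le\log(b\chi)/((2q-1)\log L)$.

Taking $r=r^*$ yields
$$0\le-\frac{R-V}{1-\theta}+(C-V)r_0(\chi-1)E\tau,$$
and it remains to note that $(R-V)/(C-V)\ge R/C$. ∎

## 3. The Ancestors of the Control Limit

For $\bar r>0$, let $\mathcal A(\bar r)$ be the set of $r\in[0,\bar r]$ that some word, possibly empty, carries to $\bar r$ with no iterate exceeding $\bar r$. These are the ancestors of $\bar r$, in the sense of [7], along paths on which production continues. The construction in the next lemma is Sondik's [16].

**Lemma 3.1.** *If $\mathcal A(\bar r)$ is finite, the policy with control limit $\bar r$ is realized by a controller with $|\mathcal A(\bar r)|+1$ states. The set $\mathcal A(r^*)$ is finite if and only if $h$ is piecewise linear with finitely many pieces.*

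PROOF. The points of $\mathcal A(\bar r)$ cut $[0,\bar r]$ into intervals closed on the right. Each $F_y$ maps each interval into another one or into $(\bar r,\infty)$, since otherwise there would be a further ancestor. These intervals and $(\bar r,\infty)$ serve as memory states. When $\bar r=r^*$, the same stopping rule is optimal throughout each interval, so $w$ is affine there.

Conversely, let $\Delta(r)\ge0$ be the drop in the slope of $w$ at $r>0$. Then $\Delta(r^*)>0$, and
$$\Delta(r)=(1-q)\Delta(F_0(r))+q\Delta(F_1(r))\qquad(0<r<r^*).$$
So $w$ has a corner at every positive point of $\mathcal A(r^*)$. Finally, $w$ and $h$ are piecewise linear together. ∎

If $a\ge1$, then $F_y(r)\ge r+r_0$, and $\mathcal A(r^*)$ is finite. **From now on we assume $a<1$.** Let $r_\infty=r_0/(1-a)$ be the fixed point of $F_0$, and change variables to
$$z=\frac{r-r_\infty}{(b-a)r_\infty}.$$
The maps $F_y$ become
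$$f_0(z)=az,\qquad f_1(z)=1+bz,$$
and $r_0$ becomes a point $z_0<0$. The image $c$ of $r^*$ is the *normalized control limit*.

An *expansion* of $s\in(0,c]$ is a finite or infinite word $d_1d_2\dots$ whose *remainders* $s_0=s$, $s_n=f_{d_n}^{-1}(s_{n-1})$ all lie in $(0,c]$. If another number is used in place of $c$, we call it the *bound* of the expansion. Writing $A_n=A_{d_1\dots d_n}$, we have
$$s=\sum_{j\le n}d_jA_{j-1}+A_ns_n,\qquad A_ns_n=A_{n-1}s_{n-1}\Bigl(1-\frac{d_n}{s_{n-1}}\Bigr).\tag{5}$$
At a remainder $s$, the digit $0$ is allowed if $s\le ac$, and the digit $1$ is allowed if $s>1$. Thus for $ac<1$ at most one digit is allowed, and none is allowed in $(ac,1]$. For $ac\ge1$ every expansion can be continued forever.

Let $S$ be the set of remainders of all expansions of $c$, with $S=\emptyset$ if $c\le0$. It consists of the ancestors that are positive in the variable $z$. Any other ancestor of $c>0$ is an ancestor of one of the points $(s-1)/b$ with $s\in S\cap(0,1]$.

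After $n$ observations the odds are at least $F_0^n(0)$, which increases to $r_\infty$. So a point $z<0$ has finitely many ancestors, and their number is bounded when $z$ is bounded away from $0$. The point $0$ has only itself and $-1/b$ as preimages. Hence $\mathcal A(r^*)$ is finite if and only if $S$ is finite.

**Lemma 3.2.** *All expansions with a given bound satisfy $A_n\le K\lambda^n$.*

PROOF. Call the bound $c$. If $c\le1$, all digits are $0$, so assume $c>1$. Suppose $k\ge1$ of the first $n$ digits are ones, the last at position $j$. By (5),
$$A_n\le bA_{j-1}s_{j-1}\le bc(1-1/c)^{k-1}.$$
Choose $\eta>0$ with $a^{1-\eta}b^\eta<1$. Use this estimate when $k\ge\eta n$, and $A_n=a^{n-k}b^k$ otherwise. ∎

The next lemma is a quantitative form of the Myhill–Nerode argument.

**Lemma 3.3.** *Let $0<\delta\le1$, $\ell\ge1$ and $z^1<\dots<z^N$. Suppose that:*

*(a) each $z^i$ is reached from $z_0$ by a word of length at most $\ell$, with all iterates at most $c-\delta$;*

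*(b) for each $i<N$, some word of length at most $\ell$ keeps all iterates of $z^i$ at most $c-\delta$ and carries $z^{i+1}$ to a point at least $c+\delta$.*

*Then every controller with $m<N$ states satisfies $J-V\ge\delta(1-q)^{2\ell}/(Km\ell)$, where $K$ depends only on the model.*

PROOF. Call it a *mistake* to produce at $z\ge c+\delta$ or to replace at $z\le c-\delta$. By Lemma 2.1, a mistake has discrepancy at least $\delta/K$.

Fix the memory state that follows a replacement, and feed the controller the words in (a). If for some $i$ it calls for replacement along the $i$th word with probability at least $1/2$, it makes a mistake with that probability. Otherwise, for each $i$ there is a memory state $\mu_i$ reached without replacement with probability at least $1/(2m)$. Then $\mu_i=\mu_j$ for some $i<j$.

From this state, feed the controller the word that (b) provides for $i$. If it calls for replacement at some stage, including the last, that is a mistake for $z^i$. If it never does, that is a mistake for $z^j$, by monotonicity. In every case some word of length at most $2\ell$ provokes a mistake with probability at least $1/(4m)$.

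During production each observation has conditional probability at least $1-q$. Hence the $2\ell+1$ periods following any replacement contain a mistake with conditional probability at least $(1-q)^{2\ell}/(4m)$.

Finally, choose $n_0$ such that $n_0$ consecutive ones carry every state beyond $c+1$. From any time, a replacement or a mistake occurs within $n_0+1$ periods with conditional probability at least $(1-q)^{n_0}$. So every window of $n_0+2\ell+2$ periods contains a mistake with probability at least $(1-q)^{n_0+2\ell}/(4m)$. Now apply (4). ∎

**Proposition 3.4.** *The following are equivalent: some finite-state controller is optimal; $S$ is finite; $h$ is piecewise linear with finitely many pieces.*

PROOF. By Lemma 3.1, it suffices to show that no finite-state controller is optimal when $S$ is infinite. In that case every $s\in S$ has an infinite expansion. This is automatic if $ac\ge1$, and otherwise $S$ is a single infinite orbit.

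The points $f_{d_1\dots d_n}(z_0)=s-A_n(s_n-z_0)$ converge to $s$ from below, and are reached with all iterates strictly below $c$. Given $s^1<\dots<s^N$ in $S$, choose such points with $z^1<s^1<z^2<\dots<z^N<s^N$. The word that carries $s^i$ to $c$ through $S$ satisfies (b) for small $\delta$. Lemma 3.3 applies, and $N$ is arbitrary. ∎

## 4. The Critical Control Limit

The value $c=1/a$ corresponds to
$$r^*=L^2r_\infty=\frac{\theta L^3}{L(1-\theta)-1}.\tag{6}$$
Let $R_c\in(0,C/\theta)$ be the unique replacement cost with this control limit.

The *greedy* expansion uses the digit $1$ at remainders greater than $1$, and the digit $0$ elsewhere. It respects every bound $\bar c\ge1/a$. We first show that greedy expansions rarely avoid an interval.

**Lemma 4.1.** *Let $\bar c\ge1/a$, and let $H\subset(0,1]$ be an interval of positive length. Let $U_k$ consist of the first $k$ greedy digits of those $s\in(0,\bar c]$ for which $s_0,\dots,s_{k-1}\notin H$. Then $\sum_{d\in U_k}A_d\le K\lambda^k$.*

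PROOF. Suppose a point has greedy prefix $d$ with remainder $t$. Then every point of $f_d((0,t])$ has greedy prefix $d$, since lowering the remainders while keeping the last one positive changes no digit. Together with Lemma 3.2, this gives a word $e$ such that the points with greedy prefix $e$ form an interval $I\subset H$ of positive length.

Let $U$ be the set of greedy prefixes that do not contain $e$ as a factor. It contains every $U_k$. The sums $\sigma_k$ of $A_d$ over its words of length $k$ are submultiplicative. So it is enough to prove $\sum_k\sigma_k<\infty$.

If $d1\in U$, then $d$ has a remainder greater than $1$. Hence all points of $f_d(I)$ lie in $(0,\bar c]$ and have greedy prefix $de$. As the words of $U$ do not contain $e$, no point lies in more than $|e|$ of these intervals. Therefore
$$\sum_{d:\,d1\in U}A_d\le|e|\,\bar c/|I|.$$
Every word of $U$ has the form $0^j$ or $d10^j$ with $d1\in U$. Since $a<1$, the lemma follows. ∎

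**Theorem 4.2.** *Fix $\theta$, $q$ and $C$ with $L(1-\theta)>1$.*

*(i) Some finite-state controller is optimal for every $R$ in an open subset of $(0,R_c)$ of full Lebesgue measure.*

*(ii) If $R\ge R_c$ and some finite-state controller is optimal, then $c\in\mathbb Q(a,b)$. This happens for at most countably many $R$.*

PROOF. (i) Fix $0<c_1<1/a$. If $c\le c_1$ and $S$ is infinite, then the only infinite expansion of $c$ is greedy, and its remainders avoid $H=(ac_1,1]$. For every $k$, all such $c$ are covered by the closed intervals $f_d([0,1/a])$ with $d\in U_k$. By Lemma 4.1 they form a set whose closure is null. Let $c_1\uparrow1/a$ and use Lemma 2.1 to pass from $c$ to $R$.

(ii) Here $c$ has an infinite expansion. If $S$ is finite, some remainder repeats. It is then the fixed point of a map $f_d$ with $A_d<1$, so it belongs to $\mathbb Q(a,b)$. By (5), so does $c$. Finally, $R\mapsto c$ is injective. ∎

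**Remark 4.3.** Fix $\theta$ and $R$. Some periodic policy that ignores the observations has average cost less than $C$, so (3) bounds $r^*$ uniformly in $q$. The right side of (6) tends to infinity as $q\to1$. Thus very accurate sensors put the model below the critical limit, while very poor ones give $a\ge1$. Only intermediate sensors can put it above the limit.

## 5. Large Control Limits and Pisot Numbers

A *Pisot number* is a real algebraic integer greater than $1$ whose other conjugates all have modulus less than $1$. The next lemma adapts the single-base results of [3], [1] and [8] to a periodic sequence of bases; compare [4]. The use of prescribed signs follows [1], and Step 1 is related to the linearity of completely additive functions [5].

**Lemma 5.1.** *Let $\Lambda>1$, and let $x_1=1,x_2,\dots$ be positive numbers with $x_{j+N}=x_j/\Lambda$ for some $N\ge1$ and all $j$. Suppose that*
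$$x_n\le\sum_{j\ge n+2}x_j\qquad\text{for all }n.\tag{7}$$
*Call $\nu\in\{-1,0,1\}^{\mathbb N}$ null if $\sum\nu_jx_j=0$. Suppose the numbers $x_{n+1}^{-1}\sum_{j\le n}\nu_jx_j$, for $n\ge1$ and $\nu$ null, form a finite set. Then $\Lambda$ is a Pisot number, and every $x_j$ lies in $\mathbb Q(\Lambda)$.*

PROOF. Put $T_n=\sum_{j>n}x_j$. Since $x_n\le T_n$, every $t\in[0,T_0]$ has a representation $\sum e_jx_j$ with $e_j\in\{0,1\}$. Indeed, at stage $n$ the digit $0$ can be used when the amount left is at most $T_n$, and the digit $1$ when it is at least $x_n$.

A nonconstant sequence $e$ is never the only representation of its sum. Suppose it were. Passing to $1-e$ if necessary, we have $e_n=0$ and $e_{n+1}=1$ for some $n$. Since $e_{n+1}=1$ is forced, the amount left at stages $n$ and $n+1$ exceeds $T_{n+1}\ge x_n$. Then $e_n=1$ was also possible, a contradiction. Subtracting two representations gives:

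(S) *For every nonempty proper subset $P$ of $\mathbb N$, there is a nonzero null sequence that is nonnegative on $P$ and nonpositive off $P$.*

Let $\mathbb K$ be the finitely generated field $\mathbb Q(x_1,x_2,\dots)$. For any absolute value on $\mathbb K$, the finiteness hypothesis gives
$$\Bigl|\sum_{j\le n}\nu_jx_j\Bigr|\le K|x_{n+1}|\qquad(\nu\text{ null}).\tag{8}$$

*Step 1.* Let $\sigma:\mathbb K\to\mathbb C$ be an embedding other than the identity, and suppose $|\sigma\Lambda|>1$. By (8), $\sum\nu_j\sigma x_j=0$ for every null $\nu$. For a suitable $\omega\in\mathbb C$, the numbers $t_j=\operatorname{Re}(\omega\,\sigma x_j)/x_j$ are not all equal. Choose $t$ between two of them and different from all of them. Applying (S) to $P=\{j:t_j>t\}$ gives
$$0=\sum\nu_jx_j(t_j-t)>0,$$
a contradiction.

Such an embedding would exist if $\Lambda$ were transcendental, if $\mathbb K\ne\mathbb Q(\Lambda)$, or if $\Lambda$ had another conjugate of modulus greater than $1$. So none of these occurs.

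*Step 2.* Suppose $|\sigma\Lambda|=1$. No positive power of $\sigma\Lambda$ is real, because $\Lambda$ is not a root of unity. Choose $\omega$ such that all $t_j=\operatorname{Re}(\omega\,\sigma x_j)$ are nonzero. They take both signs, so (S) applies to $P=\{j:t_j>0\}$.

For the resulting $\nu$, the sums
$$\operatorname{Re}\Bigl(\omega\sum_{j\le n}\nu_j\sigma x_j\Bigr)=\sum_{j\le n}|\nu_jt_j|$$
are bounded by (8), and are eventually positive. Boundedness shows that $t_j\to0$ along the support of $\nu$. Positivity shows that $\sum_{j\le n}\nu_jx_j\ne0$ for large $n$. The finiteness hypothesis then gives $|\sum_{j>n}\nu_jx_j|\ge x_{n+1}/K$. Hence the support of $\nu$ is infinite and has bounded gaps.

There is therefore $k\ge1$ such that $j$ and $j+kN$ both lie in the support for infinitely many $j$. Along these $j$, the real parts of $\omega\,\sigma x_j$ and of $\omega\,\sigma x_j(\sigma\Lambda)^{-k}$ tend to $0$, while $|\sigma x_j|$ stays bounded away from $0$. This forces $(\sigma\Lambda)^k$ to be real, a contradiction.

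*Step 3.* If $\Lambda$ is not an algebraic integer, then $|\Lambda|_v>1$ at some finite place $v$. The series $\sum e_jx_j$ converges in the completion $\mathbb K_v$, continuously in $e\in\{0,1\}^{\mathbb N}$. By (8), its value depends only on the real sum of the series. By compactness it defines a continuous map $[0,T_0]\to\mathbb K_v$. This map is constant, because $\mathbb K_v$ is totally disconnected. But it sends $0$ to $0$ and $1$ to $1$. ∎

We now find such sequences among the expansions of $c$, using the fact that $f_{01}$ and $f_{10}$ differ by a constant. "Locally bounded" will mean bounded on compact subsets of $\{(a,b):0<a<1<b\}$.

**Lemma 5.2.** *There is a locally bounded $M=M(a,b)$ with the following property. If $S$ is finite and $M\le X\le c/M$, then there are positive integers $i,k$ such that $\Lambda=a^{-i}b^{-k}$ is a Pisot number, $\mathbb Q(\Lambda)=\mathbb Q(a,b)$, and*
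$$X/M\le k/\log\Lambda\le MX.\tag{9}$$

PROOF. The constants $M_1,M_2$ below are locally bounded, and $M$ is taken large compared with them. Let $W=(X,X/a]$. To *steer* a remainder, apply the digit $1$ while it is above $W$, and then the digit $0$ while it is below $W$. Steering $c$ gives a point of $S\cap W$.

Let $B=0110$. A *round* starts in $W$, applies the digits $BB0B1B$, and then steers. The digit $0$ multiplies a remainder by $1/a$. The digit $1$ multiplies a remainder of at least $2$ by a factor in $[1/(2b),1/b]$. Hence a round has at most $M_1$ digits, ends in $W$, and has all its remainders in $[X/M_1,M_1X]\subset[2,c]$.

Since $S$ is finite, some $s\in S\cap W$ returns to itself after a number of rounds, using $i$ zeros and $k$ ones. Repetition gives a periodic expansion of $s$. By (5), $\log\Lambda$ is the sum of $-\log(1-1/s_{j-1})$ over the $k$ ones of a period. This proves (9).

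Number the displayed blocks $B$ consecutively, and let $x_j$ be the value of $A_n$ at the start of block $j$. Then $x_1=1$ and $x_{j+N}=x_j/\Lambda$, where $N$ is the number of blocks in a period. The first three ratios $x_{j+1}/x_j$ are $a^2b^2$, $a^3b^2$ and $a^2b^3$. So the $x_j$ generate $\mathbb Q(a,b)$.

We have $x_{j+1}\le M_2x_j$, and the digits from the start of block $j$ up to the start of block $j+1$ contribute at most $M_2x_j$ to the series in (5). Hence $M_2\sum_{j\ge n}x_j\ge x_nX/M_1$. For large $M$ this gives (7).

For $e,g\in\{0,1\}^{\mathbb N}$, modify block $j$ as follows. Change its first pair $01$ to $10$ if $e_j=1$, and its second pair $10$ to $01$ if $g_j=1$. The value of the series changes by
$$(1-a)\sum_j(e_j-ab\,g_j)x_j.\tag{10}$$
Each term of the series grows by a factor of at most $1/a$, and $A_n$ changes only in the middle of a pair. So all normalized tails of the modified series lie in $(0,M_1X/a^2]\subset(0,c]$. Whenever (10) vanishes, the modified word is therefore an expansion of $s$, and its remainders belong to $S$.

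Let $\nu=e-e'$ be null, with $e,e'\in\{0,1\}^{\mathbb N}$. Since $ab>1$ and (7) holds, there is $g$ with
$$ab\sum g_jx_j=\sum e_jx_j=\sum e'_jx_j .$$
Both $(e,g)$ and $(e',g)$ then give expansions of $s$. Subtracting their remainders at the start of block $n+1$ yields
$$(1-a)\,x_{n+1}^{-1}\sum_{j\le n}\nu_jx_j\in S-S .$$
This set is finite, so Lemma 5.1 applies. ∎

Let $\operatorname{Ht}$ denote the absolute logarithmic Weil height. We use the two-dimensional case of [2, Théorème 1.6]. It states that there are absolute constants $\eta,\kappa>0$ such that any multiplicatively independent elements $\gamma_1,\gamma_2$ of a number field of degree $D$ satisfy
$$\operatorname{Ht}(\gamma_1)\operatorname{Ht}(\gamma_2)\ge\eta D^{-1}(\log3D)^{-\kappa}.$$
In particular, for an absolute constant $\eta_0>0$,
$$D\operatorname{Ht}(\gamma_1)\cdot D\operatorname{Ht}(\gamma_2)\ge\eta_0.\tag{11}$$

We can now classify the large control limits.

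**Theorem 5.3.** *There is a locally bounded function $c_0(a,b)$ such that, if $L(1-\theta)>1$ and $c\ge c_0(a,b)$, the following are equivalent.*

*(i) Some finite-state controller is optimal.*

*(ii) There are a Pisot number $\beta$ and positive integers $k_0,k_1$ such that*
$$L(1-\theta)=\beta^{k_0},\qquad \frac L{1-\theta}=\beta^{k_1},\qquad c\in\mathbb Q(\beta).$$

*Moreover, (ii) implies (i) for every value of $c$.*

PROOF. Take $c_0=1/a+M^4+2M^2\eta_0^{-1}\log(1/a)$, and assume (i). Apply Lemma 5.2 with $X=M$ and with $X=c/M$, obtaining $\Lambda_1$ and $\Lambda_2$. In particular $\mathbb K=\mathbb Q(a,b)$ is a number field. Let $D$ be its degree.

Suppose that $a$ and $b$ are multiplicatively independent. Then $(i,k)\mapsto D\operatorname{Ht}(a^{-i}b^{-k})$ extends from $\mathbb Z^2$ to a norm on $\mathbb R^2$, namely half the $\ell^1$ norm of the usual logarithmic embedding. A Pisot number $\Lambda$ generating $\mathbb K$ has $D\operatorname{Ht}(\Lambda)=\log\Lambda$. So each $\Lambda_n$ gives a vector of norm one,
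$$\frac{(i,k)}{\log\Lambda_n}=\Bigl(\frac{1+t_n\log b}{\log(1/a)},\ t_n\Bigr),\qquad t_n=\frac k{\log\Lambda_n}.$$
By (9), $t_1\le M^2$ and $t_2\ge c/M^2$. The unit ball contains these two vectors and their negatives. Its area is therefore at least
$$\frac{2(t_2-t_1)}{\log(1/a)}>\frac4{\eta_0}.$$
Minkowski's second theorem gives two linearly independent integer vectors whose norms have product less than $\eta_0$. This contradicts (11).

Hence $a$ and $b$ generate a cyclic group, with a generator $\beta>1$, and $\mathbb K=\mathbb Q(\beta)$. The number $\Lambda_1$ is a positive power of $\beta$, is Pisot, and generates $\mathbb K$. Thus $\beta$ is an algebraic integer, and $|\sigma\beta|<1$ for every embedding other than the identity. So $\beta$ is Pisot. Finally, $c\in\mathbb K$ by Theorem 4.2(ii).

For the converse we use the classical argument with conjugates, as in [9]. Assume (ii) and $c>0$. By (5), an element of $S$ has the form
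$$s_n=\frac c{A_n}-\sum_{j\le n}d_j\frac{A_{j-1}}{A_n}.$$
Lemma 3.2, applied to the expansion and to its tails, shows that $1/A_n$ and all $A_{j-1}/A_n$ are powers of $\beta$ with exponents bounded below. Each power occurs at most $c$ times in the sum, because the remainder at its first occurrence is at least the number of occurrences.

Thus a fixed nonzero multiple of $s_n$ is an algebraic integer of $\mathbb Q(\beta)$, and its images under the other embeddings are bounded by convergent geometric series. Also $0<s_n\le c$. There are only finitely many such numbers, so $S$ is finite. ∎

**Corollary 5.4.** *For every $q\in(1/2,1)$ there is $\theta_0>0$ with the following property. For all $\theta<\theta_0$ and all $R\in[C,C/\theta)$, no finite-state controller is optimal, and $h$ is not piecewise linear with finitely many pieces.*

PROOF. As $\theta\to0$, we have $(a,b)\to(1/L,L)$, so $c_0(a,b)$ stays bounded. By Lemma 2.2, $c=((1-a)\chi-1)/(b-a)$ tends to infinity uniformly in $R\ge C$. Condition (ii) of Theorem 5.3 would give
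$$(1-\theta)^{-2}=\beta^{k_1-k_0}\ge\beta .$$
This is impossible for small $\theta$, since every Pisot number exceeds $1.32$ [15]. ∎

**Remark 5.5.** The Pisot case does occur. For $\theta=1/2$ and $q=4/5$ we have $1/a=2$ and $b=8$. For $R\ge R_c$, a finite-state controller is then optimal exactly when $c$ is rational. So the countable set in Theorem 4.2(ii) can be dense in $(R_c,C/\theta)$.

## 6. The Memory of Nearly Optimal Controllers

We now show that the transition at $R_c$ also appears in approximate control. The first step is to count expansions. For a single base, exponential growth at almost every point is studied in [6].

**Lemma 6.1.** *For every $c>a^{-2}$, and for almost every $c>1/a$, there is $\kappa>0$ such that $c$ has at least $2^{\kappa n}$ expansions of length $n$ for all large $n$.*

PROOF. Let $c>a^{-2}$, and choose $\eta\in(0,1)$ with $(1+\eta)/a^2\le c$. At each point of $W=(1+\eta,(1+\eta)/a]$ both digits are allowed, and both remainders lie in $[\eta/b,c]$. Steering as in Lemma 5.2 brings any point of $[\eta/b,c]$ to $W$ in a bounded number of steps. This proves the first claim.

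For the second, fix a bound $\bar c>1/a$. Call a remainder a *branch point* if it lies in $(1,a\bar c]$. If every expansion of $s$ of length $n$ meets more than $\kappa n$ branch points, then $s$ has at least $2^{\kappa n}$ such expansions.

Otherwise some expansion $d$ of length $n$ meets $j\le\kappa n$ branch points. Deleting the digits chosen there leaves $j+1$ pieces whose digits are forced, and hence greedy. Within a piece, the remainders from which digits are taken avoid $H=(a,\min\{1,a^2\bar c\}]$, except possibly the last one. This is because each point of $H$ is followed by a branch point.

By Lemma 4.1, the possible pieces of length $k$ have total slope at most $K\lambda^k$. Since $s\in f_d((0,\bar c])$, the set of such $s$ has measure at most
$$\bar c\sum_{j\le\kappa n}\binom nj(a+b)^jK^{j+1}\lambda^{n-j}.$$
For small $\kappa$ this decreases exponentially in $n$. By the Borel–Cantelli lemma, almost every $s\in(0,\bar c]$ has exponentially many expansions with bound $\bar c$.

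If $\bar c<c\le1+b\bar c$, each such expansion of $(c-1)/b$, preceded by the digit $1$, is an expansion of $c$. Letting $\bar c$ range over the rationals greater than $1/a$ completes the proof. ∎

**Theorem 6.2.** *Let $L(1-\theta)>1$.*

*(i) For every $R<R_c$, we have $m(\varepsilon)=O(\log(1/\varepsilon))$ as $\varepsilon\to0$.*

*(ii) Suppose that $\theta$ and $q$ are rational and that their reduced denominators have a common prime factor. Then for almost every $R>R_c$, and for every $R$ with $c>a^{-2}$, there are $\kappa_1,\kappa_2>0$ such that*
$$\varepsilon^{-\kappa_1}\le m(\varepsilon)\le\varepsilon^{-\kappa_2}\qquad\text{for all small }\varepsilon .$$

PROOF. (i) We may assume that $S$ is infinite. Truncate the infinite expansion of $c$ and put $c'=\sum_{j\le n}d_jA_{j-1}$. Then $0<c-c'\le K\lambda^n$.

The greedy expansion of $c'$ agrees with that of $c$ until the position of the last retained one, where its remainder equals $1$. No digit is allowed at $1$ under the bound $c'$. So $c'$ has at most $n$ positive ancestors, and those in $(0,1]$ either equal $1$ or are at most $ac<1$. By the discussion preceding Lemma 3.2, $c'$ has $O(n)$ ancestors in all.

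By Lemma 3.1, the policy with limit $c'$ needs $O(n)$ states. Its discrepancy is zero outside $(c',c]$, and at most $K(c-c')$ there. Now use (4).

(ii) For the upper bound, store the observations since the last replacement, follow the optimal policy, and force a replacement after $n$ production periods. This takes fewer than $2^{n+1}$ states. A fixed number of consecutive ones ends any cycle, so a cycle is cut short with probability at most $K\lambda^n$. By (4), $J-V\le K\lambda^n$.

For the lower bound, Lemmas 6.1 and 2.1 allow us to assume that $c$ has at least $2^{\kappa n}$ expansions of length $n$. At least $N\ge2^{\kappa n}/(n+1)$ of them have the same number of ones, and hence the same $A_n$.

Let $p$ be the common prime. Then $|L|_p=1$ and $|1-\theta|_p>1$, so $|a|_p=|b|_p<1$. If two words first differ at position $j$, the difference of their sums $\sum_{i\le n}d_iA_{i-1}$ has $p$-adic absolute value $|A_{j-1}|_p$. In particular it is nonzero. If $D$ is a common denominator of $a$ and $b$, this difference is at least $D^{-n}$ in ordinary absolute value. By (5), the $N$ remainders $s^1<\dots<s^N$ are spaced at least $\gamma=(Db)^{-n}$ apart.

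For $i\ge2$, take an infinite expansion of $s^i-\gamma/2$. By Lemma 3.2, a prefix of length $n'\le Kn$ carries $z_0$ to a point $z^i$ with
$$s^{i-1}+\gamma/4\le z^i\le s^i-\gamma/2 .$$
All iterates on the way are at most $c-a^{n'}|z_0|$. The word of length $n$ that carries $s^i$ to $c$ keeps the iterates of $z^i$ at most $c-a^n\gamma/4$, and carries $z^{i+1}$ to at least $c+a^n\gamma/4$.

Lemma 3.3 therefore applies to $z^2,\dots,z^N$, with $\ell\le Kn$ and $\delta\ge e^{-Kn}$. Since $N\le2^n$, every controller with fewer than $N-1$ states has $J-V\ge e^{-Kn}$. Taking $n$ to be a small multiple of $\log(1/\varepsilon)$ proves the lower bound. ∎

**Remark 6.3.** Take $\theta=1/100$ and $q=3/4$. The values $c=1/a$ and $c=a^{-2}$ correspond to $\chi\approx13.6$ and $\chi\approx37.3$. At these values the left side of the inequality in Lemma 2.2 is less than $47$ and $173$, respectively, while the right side exceeds $54R/C$. Thus $R_c<C$. Moreover, for every $R\in[4C,100C)$ no finite-state controller is optimal, and $\varepsilon$-optimality requires a power of $1/\varepsilon$ states.

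## 7. Conclusions

The genealogical tree of the replacement model folds into a finite graph exactly when the control limit has finitely many ancestors within the production region. For $L(1-\theta)>1$, this holds for almost every replacement cost below the limit (6) and for at most countably many above it. Far above that limit, it is decided by the Pisot condition of Theorem 5.3.

Three questions remain open. We have not described the exceptional costs below $R_c$. The bound $c_0$ is large, and for $1/a\le c<c_0$ we have no complete arithmetic classification. Finally, the exponents in Theorem 6.2(ii) do not match. It would be of interest to find the true exponent and to remove the arithmetic hypothesis for typical $\theta$ and $q$.
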